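\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Remark}{\vspace{0.2cm}\noindent\textbf{Remark: }}

\begin{document}

\title{Optimal Message Size and Upload Cost among All Capacity-Achieving Private Information Retrieval Codes,\\ and the Download Cost of Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-round, zero-error private information retrieval (PIR) of one of $K\geq2$ messages from $N\geq2$ replicated servers, with the download measured in expectation. Tian, Sun, and Chen gave a capacity-achieving code and proved that its message size and upload cost are optimal within certain classes of decomposable codes. We prove that both are optimal among all capacity-achieving codes. For $K\geq3$, their code is moreover the only one attaining both bounds, up to the choice of an abelian group, relabeling, and the assignment of queries to servers. We then consider an arbitrary message length $L=a(N-1)+r$, $0\leq r\leq N-2$, with a common alphabet for messages and answers. The capacity is attainable if and only if $L\geq rN^{K-1}$. For $L\leq rN$, a new code and a matching converse show that the minimum download is exactly $L+a+1-(a+1)(r+1)^{1-K}$. For the remaining lengths, we determine how far the minimum download lies below $L+a+1$, up to a factor independent of $K$. None of the converses assumes any algebraic structure.
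\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{CGKS}, each of $N$ servers holds the same $K$ messages, and a message consists of $L$ symbols. A user sends one query to each server and must recover a chosen message from the answers. No single query may carry information about which message was chosen. The rate of a code is the amount of desired information obtained per unit of download, and Sun and Jafar \cite{SJcap} showed that the largest possible rate is
\begin{align}
C=\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right)^{-1}.\label{eqn:capacity}
\end{align}

This formula does not say how long the messages must be, or how many different queries a server must support. Tian, Sun, and Chen \cite{TSC} constructed a capacity-achieving code, called the $N$-ary-indexed code, with messages of $N-1$ bits and an upload cost of $N(K-1)\log_2N$ bits. Their main theorem asserts that this message size is minimal among capacity-achieving \emph{uniformly decomposable} codes, and that this upload cost is minimal among capacity-achieving \emph{decomposable} codes. It leaves open whether other codes can do better, and what can be achieved when $N-1$ does not divide $L$.

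Working in the model of \cite{TSC}, we strengthen that theorem in three ways.
\begin{enumerate}[itemsep=0pt]
\item We remove both structural assumptions. Every capacity-achieving code has messages of at least $N-1$ bits, and sends each query with probability at most $N^{1-K}$. The upload bound therefore holds even for the min-entropy of the queries. Codes with a smaller upload cost cannot even approach the capacity.
\item For a common message and answer alphabet, we treat every length $L=a(N-1)+r$, where $0\leq r\leq N-2$. The capacity can be attained exactly when $L\geq rN^{K-1}$. For $L\leq rN$ we give a new code and prove that its download is minimal. In particular, for $L\leq N-1$ the best rate is the capacity of a system with $L+1$ servers, and the least upload cost at that rate is $(L+1)(K-1)\log_2(L+1)$. The theorem of \cite{TSC} concerns the endpoint $L=N-1$. For $rN<L<rN^{K-1}$ our bounds do not meet, but they have the same exponential dependence on $K$.
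\item For $K\geq3$, we classify the capacity-achieving codes that meet both the message size bound and the upload bound. Each is an $N$-ary-indexed code over an abelian group, up to relabeling and the assignment of queries to servers. The group structure is thus forced by optimality. This fails for $K=2$.
\end{enumerate}

The closest results for unrestricted codes use worst-case measures of download. Shah, Rashmi, and Ramchandran \cite{SRR} showed that $L+1$ bits must be downloaded in the worst case, and Sun and Jafar \cite{SJlen} found the optimal worst-case total download to be $\lceil L/C\rceil$. For binary codes with worst-case download $L+1$ and $K\geq3$, Blackburn, Etzion, and Paterson \cite[Theorem 2.7]{BEP} bounded the probability of downloading only $L$ bits by $(L+1)/(KL+1)$. Our converse gives $(L+1)^{1-K}$, which is attained with $L+1$ replicated servers. Sun and Jafar \cite{SJldc} proved the upload bound for all codes that achieve the capacity when every answer is charged the maximum answer length, and noted that under expected download it was known only for decomposable codes. Their class does not contain the $N$-ary-indexed code. Later message size bounds under expected download assume linearity \cite{ZTSL} or uniform decomposability \cite{GZT,DPKK}. The question of the capacity under a message size constraint was raised in \cite{SJcap}.

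Section \ref{sec:model} fixes the model. Section \ref{sec:code} presents the new code and states the main theorem. Section \ref{sec:capacity} bounds the message size and the upload cost, Section \ref{sec:download} bounds the download cost, and Section \ref{sec:unique} gives the classification. Section \ref{sec:conclusion} concludes, and three technical lemmas are proved in the appendix.

\section{Model and Preliminaries}
\label{sec:model}

Throughout, $N,K\geq2$, and servers and messages are indexed from $0$. We write $W_\J$ for the messages with indices in $\J$, $W_{-j}$ for all the messages except $W_j$, and $e_k$ for the $k$-th unit vector of length $K$.

\subsection{System Model}

The messages $W_0,\ldots,W_{K-1}$ are independent and uniform on $\X^L$, and the answers are strings over $\Y$. Both alphabets are finite sets with at least two elements. The user has a private key $\mathsf F$, uniform on a finite set and independent of the messages.

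\begin{definition}[\cite{TSC}]
In a PIR code, a user who wants $W_k$ sends server-$n$ a query $Q_n^{[k]}\in\Q_n$ determined by $(k,\mathsf F)$. On receiving $q$, the server returns a function $A_n^{(q)}\in\Y^{\ell_n(q)}$ of the messages, where $\ell_n(q)$ is a non-negative integer. Two conditions are imposed.
\begin{enumerate}[itemsep=0pt]
\item \textbf{Correctness:} $W_k$ is determined by the $N$ answers, $k$, and $\mathsf F$.
\item \textbf{Privacy:} For each $n$, the distribution of $Q_n^{[k]}$ does not depend on $k$.
\end{enumerate}
\end{definition}

We write $\Prob(Q_n=q)$ for this common distribution, and delete queries of probability zero. A \emph{$k$-tuple} is a vector $(q_0,\ldots,q_{N-1})$ of queries that is sent with positive probability when $W_k$ is requested. Once a $k$-tuple is fixed, we abbreviate $A_n^{(q_n)}$ to $A_n$. By correctness, $H(W_k|A_{0:N-1})=0$. By privacy, every query belongs to some $k$-tuple for every $k$.

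All entropies are in base $|\Y|$, and are taken over the messages \emph{with the queries fixed}. The symbol $\E$ denotes the average over the queries. The entropy of one message is
\begin{align}
\lambda\triangleq L\log|\X|/\log|\Y|.
\end{align}

\subsection{Performance Metrics}

The download cost is $D=\sum_n\E\,\ell_n(Q_n)$, and the rate is $R=\lambda/D$. A code is capacity-achieving if $R=C$. The message size is $L\log_2|\X|$, and the upload cost is $\sum_n\log_2|\Q_n|$. Given $N,K,L$ and $\X$, let $D^*$ be the infimum of $D$ over all codes with $\Y=\X$.

Codes over the same alphabets can be concatenated, by running them with independent keys on disjoint parts of the messages. Their message lengths and their download costs then add.

\subsection{Two Known Codes}
\label{sec:known}

The \emph{$N$-ary-indexed code} \cite{TSC} works over any finite abelian group $\X=\Y$ and has $L=N-1$. Write $W_j=(W_{j,1},\ldots,W_{j,N-1})$ and set $W_{j,0}=0$. A point $x\in\{0,\ldots,N-1\}^K$ is a query for the server with index $\sum_jx_j\bmod N$. Its answer is $\bigoplus_jW_{j,x_j}$, except that the answer to $x=0$ is empty. To retrieve $W_k$, the user queries the $N$ points of a uniformly chosen line parallel to the $k$-th axis. The download cost is $N-N^{1-K}=L/C$, and each server has $N^{K-1}$ queries.

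We also use the code of \cite[Theorem 1 and Section 5]{SJlen}. For every alphabet $\X=\Y$, it has $L=N^{K-1}$ and downloads exactly $L/C$ symbols.

In the terminology of \cite{TSC}, a code is decomposable if $\Y$ is an abelian group and every answer symbol is a sum of functions of the individual messages. It is uniformly decomposable if each summand is also constant or uniform on $\Y$. Neither property is assumed below.

\section{A New PIR Code for Short Messages}
\label{sec:code}

In this section $\X=\Y$ is given the structure of an abelian group, for instance by modular addition. We write
\begin{align}
L=a(N-1)+r,\qquad 0\leq r\leq N-2.\label{eqn:ar}
\end{align}

\subsection{A Motivating Example $(N,L)=(3,3)$}

Let $W_j=(w_{j,0},w_{j,1},w_{j,2})$. The three servers receive uniformly distributed vectors $u\in\{0,1,2\}^K$ that agree outside position $k$ and take all three values there. Each returns $S=\bigoplus_jw_{j,u_j}$. These answers reveal the differences between the three symbols of $W_k$, so it remains to learn any one symbol.

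For this purpose, two of the servers also receive uniformly distributed vectors $v\in\{0,1\}^K$ that differ exactly in position $k$. Each returns the partial sum $Z=\bigoplus_{j:v_j=1}w_{j,u_j}$. The two partial sums differ by one symbol of $W_k$.

The symbol $Z$ is unnecessary when $v$ is all-zero. It is also unnecessary when $v$ is all-one, because then $Z=S$. The download cost is therefore $5-2^{2-K}$. Concatenating the $3$-ary-indexed and $2$-ary-indexed codes gives the larger cost $5-2^{1-K}-3^{1-K}$.

\subsection{The General Construction}
\label{sec:newcode}

Suppose that $L\leq rN$, which is equivalent to $a\leq r$. Arrange each message $W_j$ in an array $V_j[b,c]$, with rows $0\leq b\leq N-1$ and columns $0\leq c\leq r$, as follows. Column $0$ is zero. Columns $1,\ldots,a$ hold $Na$ separate message symbols. Each of the columns $a+1,\ldots,r$ holds one further symbol, repeated in every row. This uses $Na+(r-a)=L$ symbols.

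\begin{enumerate}
\item \emph{Queries.} The key $(\mathsf U,\mathsf V)$ is uniform on $\mathbb Z_N^K\times\mathbb Z_{r+1}^K$. Server-$n$ receives $u=\mathsf U+ne_k\bmod N$. If $n\leq r$, it also receives $v=\mathsf V+ne_k\bmod(r+1)$.
\item \emph{Answers.} Every server returns the $a$ symbols
\begin{align}
S_c=\bigoplus_{j=0}^{K-1}V_j[u_j,c],\qquad c=1,\ldots,a.
\end{align}
A server with $n\leq r$ also returns
\begin{align}
Z=\bigoplus_{j=0}^{K-1}V_j[u_j,v_j],
\end{align}
unless $v=(c,\ldots,c)$ for some $c\in\{0,\ldots,a\}$. In that case $Z$ equals $0$ or $S_c$, so the user knows it already.
\item \emph{Reconstruction.} The terms with $j\neq k$ are the same in all $r+1$ values of $Z$. The server with $v_k=0$ supplies exactly their sum. Subtracting it gives one entry, at a known position, in each column of $V_k$. This determines columns $a+1,\ldots,r$. For $1\leq c\leq a$, the $N$ values of $S_c$ are the $N$ entries of column $c$ of $V_k$, all shifted by the same unknown element. The known entry determines the shift, and hence the column.
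\end{enumerate}

Each query is uniformly distributed whatever the value of $k$, so the code is private. Each of the first $r+1$ servers omits $Z$ with probability $(a+1)(r+1)^{-K}$. Since $Na+r+1=L+a+1$, the download cost is
\begin{align}
D=L+a+1-(a+1)(r+1)^{1-K}.\label{eqn:achieve}
\end{align}

\subsection{The Main Theorem}

The next theorem collects the optimality properties of this code and of the $N$-ary-indexed code.

\begin{theorem}
\label{thm:main}
Let $N,K\geq2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Over any alphabets, every capacity-achieving PIR code has message size at least $(N-1)\log_2|\Y|$, and satisfies $\Prob(Q_n=q)\leq N^{1-K}$ for all $n$ and $q$. Among all capacity-achieving codes, the minimum message size is thus $N-1$ bits and the minimum upload cost is $N(K-1)\log_2N$.
\end{enumerate}
In the remaining statements, let $\Y=\X$, and let $a,r$ be as in \eqref{eqn:ar}.
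\begin{enumerate}[label=(\roman*),itemsep=0pt,start=2]
\item If $L\geq rN^{K-1}$, a capacity-achieving code of length $L$ exists. Otherwise $D^*>L/C$.
\item If $L\leq rN$, then $D^*=L+a+1-(a+1)(r+1)^{1-K}$.
\item If $rN<L<rN^{K-1}$, then
\begin{align}
(r+1)^{2-K}+(a-r)N^{1-K}\leq L+a+1-D^*\leq(a+1)(r+1)^{1-K}.
\end{align}
\item If $L\leq N-1$, then $D^*=L+1-(L+1)^{1-K}$, and the minimum upload cost of a code with $D=D^*$ is $(L+1)(K-1)\log_2(L+1)$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section \ref{sec:capacity}, and the other parts in Section \ref{sec:download}. As an illustration, take $(N,K)=(3,3)$. The capacity is attained at every length except $1,3,5,7$, and $D^*$ equals $7/4$ for $L=1$ and $9/2$ for $L=3$.

\Remark Parts (ii) and (iii) determine $D^*$ for every $L$ when $K=2$, and for every $K$ when $L\leq2(N-1)$. The lengths with $L\geq rN^{K-1}$ are exactly the non-negative integer combinations of $N-1$ and $N^{K-1}$, because $N^{K-1}\equiv1\pmod{N-1}$.

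\Remark Part (ii) also determines the possible message sizes when $\Y$ may be chosen freely. If $R=C$, then $\lambda=CD$ is rational, so $|\X|^L$ and $|\Y|$ are powers of one integer $p\geq2$. Messages and answers can then be rewritten in $p$-ary symbols. Hence the capacity is attainable with some $\Y$ if and only if $|\X|^L=p^{L'}$ for an integer $p\geq2$ and a non-negative integer combination $L'$ of $N-1$ and $N^{K-1}$.

\section{Lower Bounding the Message Size and the Upload Cost of Arbitrary Codes}
\label{sec:capacity}

Following \cite{TSC}, we begin by asking when the converse of \cite{SJcap} holds with equality. We state the resulting conditions for the answers themselves, so that no decomposition is needed.

\subsection{Properties of Capacity-Achieving Codes}

For a set $\J$ of message indices, define
\begin{align}
h(\J)\triangleq\E\sum_{n=0}^{N-1}H(A_n|W_\J).
\end{align}
Each summand involves only one query. By privacy, $h(\J)$ is therefore the same whichever message is requested. We call a code \emph{tight} if $h(\emptyset)=\lambda/C$. Inequality \eqref{eqn:basic} below also appears as \cite[Lemma 1]{SJldc}.

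\begin{lemma}
\label{lem:basic}
In any PIR code, for every $k\notin\J$, every $k$-tuple, and every server $m$,
\begin{align}
\sum_{n=0}^{N-1}H(A_n|W_\J)\geq\lambda+H(A_m|W_{\J\cup\{k\}}).\label{eqn:basic}
\end{align}
If $|\J|=K-t$ with $1\leq t\leq K$, then
\begin{align}
h(\J)\geq\lambda\left(1+N^{-1}+\cdots+N^{1-t}\right).\label{eqn:hJ}
\end{align}
In a tight code, every $k$-tuple has the following properties.
\begin{enumerate}[itemsep=0pt]
\item[\textbf{P1}.] The answers $A_0,\ldots,A_{N-1}$ are independent given $W_\J$, for every $\J$ not containing $k$, including $\J=\emptyset$.
\item[\textbf{P2}.] $H(A_{0:N-1}|A_m,W_k)=0$ for every $m$.
\end{enumerate}
A capacity-achieving code is tight, and has one further property.
\begin{enumerate}
\item[\textbf{P3}.] $H(A_n^{(q)})=\ell_n(q)$ for all $n$ and $q$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. For a $k$-tuple, we call $\eta\triangleq H(A_{0:N-1}|W_k)$ its \emph{interference}.

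\begin{lemma}
\label{lem:eta}
In a tight code, every $k$-tuple satisfies, for every $m$,
\begin{align}
\sum_nH(A_n)=\lambda+\eta,\qquad H(A_m)\geq\eta,\qquad\sum_{n\neq m}H(A_n)\leq\lambda.\label{eqn:eta}
\end{align}
Moreover, $\Prob(\eta=0)\leq N^{1-K}$, whichever message is requested.
\end{lemma}

\begin{proof}
By \textbf{P1} and correctness, $\sum_nH(A_n)=H(A_{0:N-1},W_k)=\lambda+\eta$. By \textbf{P2}, $\eta=H(A_m|W_k)\leq H(A_m)$. The third relation follows by subtraction. The last two relations give $\eta\leq\lambda/(N-1)$. On the other hand, tightness gives
\begin{align*}
\E\,\eta=\frac\lambda C-\lambda=\frac{\lambda}{N-1}\left(1-N^{1-K}\right).
\end{align*}
Hence $\Prob(\eta>0)\geq1-N^{1-K}$.
\end{proof}

\subsection{Minimum Message Size}

\begin{theorem}
\label{thm:size}
Every capacity-achieving PIR code satisfies $L\log_2|\X|\geq(N-1)\log_2|\Y|$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:eta}, some tuple has $\eta>0$. All its answers have positive entropy, and these entropies are integers by \textbf{P3}. The last relation in \eqref{eqn:eta} gives $\lambda\geq N-1$.
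\end{proof}

\subsection{Minimum Upload Cost}

\begin{theorem}
\label{thm:upload}
Every tight PIR code, and hence every capacity-achieving one, satisfies $\Prob(Q_n=q)\leq N^{1-K}$ for all $n$ and $q$. In particular, $|\Q_n|\geq N^{K-1}$.
\end{theorem}

The proof in \cite{TSC} distinguishes answers by their summands. In place of the summands we use the relation of carrying the same information about a message, as in \cite{SJldc}. Both papers count answers, whereas we track their probabilities.

\begin{definition}
Two answers $A$ and $B$ are $j$-equivalent if $H(A|B,W_{-j})=H(B|A,W_{-j})=0$. Let $c_j(A)$ be the class of $A$ under this equivalence relation. The label of $A$ is $(c_0(A),\ldots,c_{K-1}(A))$.
\end{definition}

Note that $H(A|W_{-j})$ depends only on $c_j(A)$.

\begin{lemma}
\label{lem:line}
Consider a $k$-tuple of a tight code. For $j\neq k$, all its answers have the same class $c_j$. If $c_k(A_n)=c_k(A_m)$ for some $n\neq m$, then $H(A_n)=H(A_m)=0$.
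\end{lemma}

\begin{proof}
For $j\neq k$, the message $W_k$ is part of $W_{-j}$, so the first claim follows from \textbf{P2}. Suppose that $c_k(A_n)=c_k(A_m)$. By \textbf{P1},
\begin{align*}
H(A_n|W_{-k})=H(A_n|A_m,W_{-k})=0,
\end{align*}
and likewise for $A_m$. The pair $(A_n,A_m)$ is thus a function of $W_{-k}$, and is independent of $W_k$. Using \textbf{P1}, then this independence, and then \textbf{P2}, we obtain
\begin{align*}
H(A_n)=H(A_n|A_m)=H(A_n|A_m,W_k)=0.
\end{align*}
The same argument applies to $A_m$.
\end{proof}

\begin{lemma}
\label{lem:mass}
Let $B$ be an answer of a tight code with $H(B)>0$. The expected number of servers whose answer has the same label as $B$ is at most $N^{1-K}$.
\end{lemma}

\begin{proof}
Since the messages are independent,
\begin{align*}
0<H(B)=\sum_jI(B;W_j|W_{0:j-1})\leq\sum_jI(B;W_j|W_{-j})=\sum_jH(B|W_{-j}).
\end{align*}
Renumber the messages so that $H(B|W_{-0})>0$. For $0\leq t\leq K$, let $\mu_t$ be the expected number of servers $n$ such that $c_j(A_n)=c_j(B)$ for all $j<t$. Then $\mu_0=N$. By privacy, $\mu_t$ does not depend on the requested message.

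For $t<K$, evaluate both $\mu_t$ and $\mu_{t+1}$ under a request for $W_t$. By the first part of Lemma \ref{lem:line}, either all $N$ answers of a $t$-tuple count towards $\mu_t$, or none does. An answer that counts towards $\mu_{t+1}$ also counts towards $\mu_t$. It has the class $c_t(B)$, and it has positive entropy because it is $0$-equivalent to $B$. By the second part of Lemma \ref{lem:line}, a $t$-tuple contains at most one such answer. Therefore $\mu_{t+1}\leq\mu_t/N$, and $\mu_K\leq N^{1-K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upload}]
If $H(A_n^{(q)})>0$, apply Lemma \ref{lem:mass}. If $H(A_n^{(q)})=0$, then by \eqref{eqn:eta} every tuple that sends $q$ to server-$n$ has $\eta=0$, and Lemma \ref{lem:eta} applies.
\end{proof}

Theorems \ref{thm:size} and \ref{thm:upload}, together with the binary $N$-ary-indexed code, prove Theorem \ref{thm:main}(i). The upload bound extends to sequences of codes whose rates only tend to $C$.

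\begin{corollary}
There is an $\epsilon>0$, depending only on $N$ and $K$, such that every PIR code with upload cost less than $N(K-1)\log_2N$ has $R\leq C-\epsilon$, regardless of its message size.
\end{corollary}

\begin{proof}
Otherwise there is a sequence of such codes with $R\to C$. Their query sets have bounded sizes, so along a subsequence we may take the query sets and the sets of $k$-tuples to be fixed. Divide all joint entropies of the finitely many variables $W_k$ and $A_n^{(q)}$ by $\lambda$. The resulting numbers lie in $[0,K]$. Along a further subsequence they converge, and so do the probabilities of the tuples. Discard the tuples and queries whose limiting probability is zero.

The limit satisfies the basic Shannon inequalities. In it, the messages are independent, have unit entropy, and determine the answers. Correctness and privacy hold, and $h(\emptyset)=1/C$. The proofs of \textbf{P1}, \textbf{P2}, Lemmas \ref{lem:eta}--\ref{lem:mass}, and Theorem \ref{thm:upload} use only these facts. Every query thus has limiting probability at most $N^{1-K}$. Hence $|\Q_n|\geq N^{K-1}$ for all $n$, a contradiction.
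\end{proof}

\section{Lower Bounding the Download Cost at a Given Message Length}
\label{sec:download}

In this section $\Y=\X$, so that $\lambda=L$ is an integer. With $a,r$ as in \eqref{eqn:ar}, put
\begin{align}
T\triangleq L+a+1=Na+r+1.
\end{align}

\subsection{A Recursion for Rounded Entropies}

For a linear code, the conditional entropies of the answers are ranks, and their integrality can be used to sharpen \eqref{eqn:hJ}. For a general code they need not be integers. However, \eqref{eqn:basic} remains true when every entropy in it is rounded up, and the rounding is done for each query separately, so privacy still applies. We therefore define
\begin{align}
\delta(\J)\triangleq T-\E\sum_{n=0}^{N-1}\big\lceil H(A_n|W_\J)\big\rceil,
\end{align}
which does not depend on the requested message. Since the answer lengths are integers,
\begin{align}
T-D\leq\delta(\emptyset).\label{eqn:start}
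\end{align}

\begin{lemma}
\label{lem:round}
For any PIR code with $\Y=\X$ and any $k\notin\J$, we have $\delta(\J\cup\{k\})\geq(r+1)\,\delta(\J)$.
\end{lemma}

\begin{proof}
Fix a $k$-tuple, and put
\begin{align*}
b_n=\lceil H(A_n|W_\J)\rceil,\qquad b_n'=\lceil H(A_n|W_{\J\cup\{k\}})\rceil,\qquad s=T-\sum_nb_n.
\end{align*}
By \eqref{eqn:basic}, $H(A_m|W_{\J\cup\{k\}})$ is at most the integer $\sum_nb_n-L=a+1-s$. Since conditioning also reduces entropy,
\begin{align}
b_m'\leq\min\{b_m,\ a+1-s\}\qquad\text{for every }m.\label{eqn:two}
\end{align}
If $s\leq0$, the first bound gives
\begin{align}
T-\sum_nb_n'\geq s\geq(r+1)s.\label{eqn:neg}
\end{align}
If $s\geq1$, the second bound gives
\begin{align}
T-\sum_nb_n'\geq T-N(a+1-s)=r+1+N(s-1)\geq(r+1)s.\label{eqn:pos}
\end{align}
As $s$ is an integer, these cases are exhaustive. Averaging over the $k$-tuples proves the lemma.
\end{proof}

\subsection{Minimum Download Cost}

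\begin{theorem}
\label{thm:download}
Every PIR code with $\Y=\X$ satisfies, for each $t\in\{1,\ldots,K\}$,
\begin{align}
T-D\leq\frac{\beta_t}{(r+1)^{K-t}},\qquad\text{where }\beta_t\triangleq1+\frac{LN^{1-t}-r}{N-1}.
\end{align}
\end{theorem}

\begin{proof}
Starting from \eqref{eqn:start}, apply Lemma \ref{lem:round} $K-t$ times. This gives $T-D\leq(r+1)^{t-K}\delta(\J)$ with $|\J|=K-t$. By \eqref{eqn:hJ},
\begin{align*}
\delta(\J)\leq T-h(\J)\leq a+1-\frac{L(1-N^{1-t})}{N-1}=\beta_t.
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)--(iv)]
Since $\beta_1=a+1$, the case $t=1$ gives $T-D^*\leq(a+1)(r+1)^{1-K}$. This is the upper bound in (iv), and together with \eqref{eqn:achieve} it proves (iii).

For the lower bound in (iv), write $L=rN+(a-r)(N-1)$. Concatenate the code of Section \ref{sec:newcode} for length $rN$ with $a-r$ copies of the $N$-ary-indexed code. The download cost is
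\begin{align*}
rN+r+1-(r+1)^{2-K}+(a-r)(N-N^{1-K})=T-(r+1)^{2-K}-(a-r)N^{1-K}.
\end{align*}

For (ii), suppose first that $L\geq rN^{K-1}$. Then $L-rN^{K-1}$ is a non-negative multiple of $N-1$, so a concatenation of the two codes of Section \ref{sec:known} achieves the capacity. Suppose next that $L<rN^{K-1}$, that is, $\beta_K<1$. The definition of $\beta_t$ gives $\beta_{K-1}=N\beta_K-(N-1-r)$, and hence
\begin{align*}
\beta_{K-1}-(r+1)\beta_K=(N-1-r)(\beta_K-1)<0.
\end{align*}
The case $t=K-1$ now yields $T-D^*\leq\beta_{K-1}/(r+1)<\beta_K=T-L/C$.
\end{proof}

\subsection{Minimum Upload Cost for Short Messages}

\begin{proof}[Proof of Theorem \ref{thm:main}(v)]
The case $L=N-1$ follows from (i) and (ii). Let $L\leq N-2$, so that $a=0$ and $r=L\geq1$, and put $M=(L+1)^{K-1}$. Part (iii) gives $D^*=L+1-1/M$. The $(L+1)$-ary-indexed code, with a single fixed query and an empty answer at every other server, attains this download with upload cost $(L+1)\log_2M$.

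Now take any code with $D=D^*$. We first show that at most $L+1$ servers reply in any retrieval. Every step in the proof of Theorem \ref{thm:download} for $t=1$ must be an equality, and the first message to be conditioned on may be any $W_k$. Equality in \eqref{eqn:start} gives $\ell_n(q)=\lceil H(A_n^{(q)})\rceil$ for all $n$ and $q$. In the proof of Lemma \ref{lem:round} with $\J=\emptyset$, the numbers $b_n$ are thus the answer lengths, and every $k$-tuple satisfies $T-\sum_nb_n'=(r+1)s$. By \eqref{eqn:neg} this excludes $s<0$, and \eqref{eqn:two} excludes $s>1$. Two cases remain.
\begin{itemize}[itemsep=0pt]
\item If $s=0$, the total length is $L+1$, and $b_n=b_n'\leq1$ for every $n$.
\item If $s=1$, the total length is $L$, and every $b_n'$ is zero. All the answers are then functions of $W_k$.
\end{itemize}
An answer of length at least two could occur only in the second case. It would be a function of $W_0$ and also a function of $W_1$, hence constant, and its length would be zero. So every answer has at most one symbol, and at most $L+1$ answers in a tuple are nonempty.

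We next turn the code into one with $L+1$ servers. The user lists the pairs $(n,q_n)$ that have nonempty answers, pads the list to length $L+1$ with an idle query, and distributes the list in a uniformly random order. A server receiving $(n,q)$ returns $A_n^{(q)}$, and the idle query has an empty answer. Each new server receives $(n,q)$ with probability $\Prob(Q_n=q)/(L+1)$, so the new code is private. It is correct, and its download cost $L+1-1/M$ makes it capacity-achieving for $L+1$ servers. Lemma \ref{lem:mass}, applied to the new code, gives
\begin{align}
\Prob(Q_n=q)\leq1/M\qquad\text{whenever }\ell_n(q)=1.
\end{align}

Let $p_n$ be the probability that the original server-$n$ gives a nonempty answer, so that $\sum_np_n=L+1-1/M$. If $p_n=1$ then $|\Q_n|\geq M$, and otherwise $|\Q_n|\geq1+Mp_n$. By the concavity of $\log_2(1+z)$ on $[0,M-1]$,
\begin{align*}
\log_2|\Q_n|\geq\min\left\{1,\frac{Mp_n}{M-1}\right\}\log_2M.
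\end{align*}
It remains to show that these minima sum to at least $L+1$. This is clear if at least $L+1$ of them equal $1$. If exactly $L+1-d$ of them equal $1$, with $d\geq1$, then the other $p_n$ sum to at least $d-1/M$. Their minima sum to at least $(Md-1)/(M-1)\geq d$, as required.
\end{proof}

\section{Uniqueness of the Optimal Code}
\label{sec:unique}

We return to arbitrary alphabets, and determine when both bounds of Section \ref{sec:capacity} are met.

\begin{theorem}
\label{thm:unique}
Let $N\geq2$ and $K\geq3$. Consider a capacity-achieving PIR code with message size $(N-1)\log_2|\Y|$ and upload cost $N(K-1)\log_2N$. There exist an abelian group $G$ of order $|\Y|$, bijections $W_j\mapsto(W_{j,1},\ldots,W_{j,N-1})\in G^{N-1}$, and a bijection from the pairs $(n,q)$, $q\in\Q_n$, to the points $x\in\{0,\ldots,N-1\}^K$, with the following properties.
\begin{enumerate}[itemsep=0pt]
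\item The $k$-tuples are exactly the lines parallel to the $k$-th axis, and they are equally likely.
\item The answer at $x=0$ is empty. The answer at $x\neq0$ is $\sigma_x\big(\bigoplus_jW_{j,x_j}\big)$, where $W_{j,0}=0$ and $\sigma_x:G\to\Y$ is a bijection.
\end{enumerate}
\end{theorem}

Conversely, any abelian group gives such a code, provided the points are assigned to the servers so that every axis-parallel line meets all $N$ servers. The decoding and privacy arguments are those of the $N$-ary-indexed code.

We need two lemmas, both proved in the appendix. The second is in the spirit of the theorem of Acz\'el, Belousov, and Hossz\'u \cite{ABH}, by which quasigroups satisfying a generalized associativity law are isotopic to a group.

\begin{lemma}
\label{lem:grid}
Let $\Lambda$ be a nonempty finite subset of a product of $K$ sets. Suppose that every axis-parallel line meeting $\Lambda$ contains at least $N$ of its points. Then $|\Lambda|\geq N^K$, with equality only if $\Lambda$ is a product of $K$ sets of size $N$.
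\end{lemma}

\begin{lemma}
\label{lem:group}
Let $K\geq3$. For each nonzero $x\in\{0,\ldots,N-1\}^K$, let $f_x$ be a $\Y$-valued function with one argument $\alpha_j\in\Y$ for each $j$ such that $x_j\neq0$. Assume the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each $f_x$ is bijective in each argument when the others are fixed.
\item Let $x'\neq0$ be obtained from $x$ by setting a nonzero coordinate $x_k$ to zero. For any fixed $\alpha_k$, the function $f_x$ takes equal values on two lists of the remaining arguments if and only if $f_{x'}$ does.
\end{enumerate}
Then there are an abelian group $G$ and bijections $\theta_{j,t}:\Y\to G$ and $\sigma_x:G\to\Y$ such that $f_x=\sigma_x\big(\bigoplus_{j:x_j\neq0}\theta_{j,x_j}(\alpha_j)\big)$ for every $x\neq0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
We first determine the answer lengths, using \textbf{P3} and \eqref{eqn:eta} with $\lambda=N-1$. If a $k$-tuple has $\eta>0$, all its lengths are positive and any $N-1$ of them sum to at most $N-1$. They therefore all equal $1$. If it has $\eta=0$, its answers are functions of $W_k$, and their lengths sum to $N-1$. An answer of length at least two would thus be a function of $W_0$ and also a function of $W_1$. It would be constant, contrary to \textbf{P3}. Hence all lengths are at most $1$, and every tuple has at most one empty answer. By Lemma \ref{lem:line}, the labels in a $k$-tuple are $N$ distinct points that differ only in coordinate $k$.

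Let $\Lambda$ be the set of all labels. Every query lies in a $k$-tuple for each $k$, so Lemma \ref{lem:grid} applies to $\Lambda$. By Theorem \ref{thm:upload} and the assumed upload cost, each server has exactly $N^{K-1}$ queries, each of probability $N^{1-K}$. There are thus only $N^K$ pairs $(n,q)$. Their labels must be distinct, and $\Lambda$ must be a product of $K$ sets of size $N$. A $k$-tuple is now a full line in direction $k$. Every such line occurs, since each of its points lies in some $k$-tuple. Its probability equals that of any of its points, namely $N^{1-K}$. This proves the first property.

Since $D=N-N^{1-K}<N$, some answer is empty. Number the classes in each coordinate as $0,\ldots,N-1$ so that this answer has label $0$, and write $A_x$ for the answer with label $x$. Then $x_j=0$ exactly when $H(A_x|W_{-j})=0$. Each $A_x$ with $x\neq0$ is a single symbol, which is uniform by \textbf{P3}.

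For $t\neq0$, the answer $B_{j,t}\triangleq A_{te_j}$ is unaffected by changing any one message other than $W_j$, so it is a function of $W_j$. The $j$-th axis is a $j$-tuple, so the map $W_j\mapsto(B_{j,1},\ldots,B_{j,N-1})$ is injective. It is a bijection onto $\Y^{N-1}$, because $|\X|^L=|\Y|^{N-1}$.

If $x_j\neq0$, then $A_x$ and $B_{j,x_j}$ are $j$-equivalent. They therefore determine each other once the other messages are fixed. Changing one message at a time, we see that
\begin{align}
A_x=f_x\big((B_{j,x_j})_{j:x_j\neq0}\big)
\end{align}
for a function $f_x$ satisfying condition (a) of Lemma \ref{lem:group}. The points $x$ and $x'$ in condition (b) lie in a common $k$-tuple, so that condition follows from \textbf{P2}. The lemma gives the second property, with $W_{j,t}=\theta_{j,t}(B_{j,t})$.
\end{proof}

\Remark The assumption $K\geq3$ is needed. For $N=K=2$, let $\X=\Y$ be a non-abelian group, and replace the sum of the two messages in the $2$-ary-indexed code by their product. The code is still capacity-achieving and meets both bounds. Suppose that $\alpha\beta=\varphi(\alpha)\oplus\psi(\beta)$ for some abelian group operation $\oplus$ on $\Y$. Setting each variable in turn to the identity shows that $\alpha\beta$ equals $\alpha\oplus\beta$ plus a constant. This would give $\alpha\beta=\beta\alpha$. The code is therefore neither decomposable nor of the form in Theorem \ref{thm:unique}.

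\section{Conclusion}
\label{sec:conclusion}

The $N$-ary-indexed code has the minimum message size and upload cost among all capacity-achieving codes, and for $K\geq3$ it is essentially the only code meeting both bounds. For a common alphabet, rounding the entropies in the capacity converse identifies all the lengths at which the capacity is attainable, and shows that our new code is optimal for $L\leq rN$.

We have not found the exact download cost for $rN<L<rN^{K-1}$. In that range, our bounds on $L+a+1-D^*$ differ by a factor of at most $(a+1)/(r+1)$. We have also not determined the minimum upload cost of download-optimal codes when $L>N-1$ and $N-1$ does not divide $L$.

\appendix
\section{Proofs of the Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
For a $k$-tuple and $k\notin\J$,
\begin{align}
\sum_nH(A_n|W_\J)&\stackrel{(a)}{\geq}H(A_{0:N-1}|W_\J)\nonumber\\
&\stackrel{(b)}{=}\lambda+H(A_{0:N-1}|W_{\J\cup\{k\}})\nonumber\\
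&\stackrel{(c)}{\geq}\lambda+H(A_m|W_{\J\cup\{k\}}),
\end{align}
where $(b)$ holds because the answers determine $W_k$, which is independent of $W_\J$. This is \eqref{eqn:basic}. Averaging over $m$ and over the $k$-tuples gives
\begin{align}
h(\J)\geq\lambda+\frac1Nh(\J\cup\{k\}).\label{eqn:rec}
\end{align}
Since $h$ vanishes on the set of all message indices, iteration gives \eqref{eqn:hJ}.

The bound $h(\emptyset)\geq\lambda/C$ can be derived by adding the messages to $\J$ in any order, and every pair $(\J,k)$ with $k\notin\J$ occurs for some order. In a tight code, \eqref{eqn:rec} is therefore always an equality. Hence $(a)$ and $(c)$ are equalities for every $k$-tuple and every $m$. Equality in $(a)$ is \textbf{P1}, and equality in $(c)$ for $\J=\emptyset$ is \textbf{P2}.

Finally, $H(A_n^{(q)})\leq\ell_n(q)$ gives $D\geq h(\emptyset)\geq\lambda/C$. If $R=C$, both are equalities, which gives tightness and \textbf{P3}.
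\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
We use induction on $K$, the case $K=1$ being immediate. Slice $\Lambda$ by the value of the last coordinate. There are at least $N$ nonempty slices, and each satisfies the hypothesis in dimension $K-1$. Thus $|\Lambda|\geq N^K$. If equality holds, there are exactly $N$ nonempty slices, each a product of sets of size $N$. A line in the last direction that meets one slice must then meet all of them. The slices therefore have the same projection onto the first $K-1$ coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:group}]
Call $u=(j,t)$, with $1\leq t\leq N-1$, a \emph{site} of color $j$, and give it its own copy $\Y_u$ of $\Y$. The argument $\alpha_j$ of $f_x$ is regarded as an element of $\Y_{(j,x_j)}$. For sites $u,v$ of different colors, write $f_{uv}$ for the function whose arguments are at exactly these sites, and define $f_{uvw}$ similarly.

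A \emph{move} at $u$ is an ordered pair $(\alpha,\alpha')\in\Y_u^2$. We define a graph on the moves. For $u,v$ of different colors, join $(\alpha,\alpha')$ at $u$ to $(\beta,\beta')$ at $v$ when $f_{uv}(\alpha',\beta)=f_{uv}(\alpha,\beta')$. By repeated use of (b), this is equivalent to
\begin{align}
f_x(\ldots,\alpha',\ldots,\beta,\ldots)=f_x(\ldots,\alpha,\ldots,\beta',\ldots)\label{eqn:transfer}
\end{align}
for any one $f_x$ with arguments at $u$ and $v$, and any one setting of its other arguments. By (a), the neighbors at $v$ of a fixed move at $u$ form the graph of a permutation of $\Y_v$.

\emph{Step 1: a path through three moves of three different colors closes to a triangle.} Let the moves be $(\alpha,\alpha')$, $(\beta,\beta')$, $(\gamma,\gamma')$, at sites $u,v,w$. By \eqref{eqn:transfer},
\begin{align*}
f_{uvw}(\alpha',\beta,\gamma)=f_{uvw}(\alpha,\beta',\gamma)=f_{uvw}(\alpha,\beta,\gamma'),
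\end{align*}
so the first and third moves are joined.

\emph{Step 2: two moves of different colors in the same connected component are joined.} Otherwise take a shortest path $p_0,\ldots,p_s$ between them, with $s\geq2$. By Step 1, its colors alternate between two values. The endpoints have different colors, so $s\geq3$. Since $K\geq3$, the move $p_1$ has a neighbor $z$ of a third color. Step 1 joins $z$ to $p_0$ and to $p_2$, then $z$ to $p_3$, and finally $p_0$ to $p_3$. This shortens the path, a contradiction.

\emph{Step 3: the components form an abelian group.} Let $G$ be the set of components. For $g\in G$ and a site $v$, choose a move in $g$ whose color differs from that of $v$. By Step 2, the moves of $g$ at $v$ are exactly the neighbors of this move at $v$. They thus define a permutation $\beta\mapsto g\beta$ of $\Y_v$. Every move lies in exactly one component, so
\begin{align}
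\text{for all }\beta,\beta'\in\Y_v\text{, exactly one }g\in G\text{ satisfies }g\beta=\beta'.\label{eqn:regular}
\end{align}
By Step 2 and \eqref{eqn:transfer}, applying $g$ to one argument of any $f_x$ has the same effect as applying it to any other argument. Consequently, for $g,g'\in G$,
\begin{align*}
f_{uvw}(gg'\alpha,\beta,\gamma)=f_{uvw}(\alpha,g\beta,g'\gamma)=f_{uvw}(g'g\alpha,\beta,\gamma).
\end{align*}
By (a), $g$ and $g'$ commute at every site. It follows that
\begin{align*}
f_{uv}(gg'\alpha,\beta)=f_{uv}(\alpha,g'g\beta)=f_{uv}(\alpha,gg'\beta)
\end{align*}
for all $\alpha,\beta$ and all $u,v$ of different colors. The moves $(\alpha,gg'\alpha)$, over all sites and all $\alpha$, therefore lie in one component. Thus $G$ is a nonempty finite set of commuting permutations of the disjoint union of the sets $\Y_u$, and it is closed under composition. It is an abelian group, and we denote its operation by $\oplus$.

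\emph{Step 4: coordinates.} Choose a base point $o_u$ in each $\Y_u$. By \eqref{eqn:regular}, the rule $\theta_u(go_u)=g$ defines a bijection from $\Y_u$ to $G$. Let $u_1,\ldots,u_d$ be the sites of $f_x$. Transferring all the group elements to the first argument gives
\begin{align*}
f_x(g_1o_{u_1},\ldots,g_do_{u_d})=f_x\big((g_1\oplus\cdots\oplus g_d)o_{u_1},o_{u_2},\ldots,o_{u_d}\big).
\end{align*}
The map $\sigma_x(g)\triangleq f_x(go_{u_1},o_{u_2},\ldots,o_{u_d})$ is a bijection by (a) and \eqref{eqn:regular}. This is the required representation.
\end{proof}

\end{document}
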